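\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\deq}{\overset{d}{=}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[The Trace Formula for the Ridgeless Estimator]{A Short Proof of the
Trace Formula for the Ridgeless Least Squares Estimator under General
Regression Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lee and Lee showed that, for a left-spherical design, the expected variance of
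the ridgeless least squares estimator depends on the covariance matrix of the
regression errors only through its trace. Their proof takes two singular value
decompositions and averages the alignment of the singular vectors over the
orthogonal group. We prove the same theorem in a few lines by rotating the error
vector onto a coordinate axis. The proof uses no matrix decomposition, no Haar
measure, and no rank or integrability condition. It also shows that the whole
distribution of the estimator depends on the errors only through the
distribution of their Euclidean norm. A variant extends the trace formula to
i.i.d.\ features that are symmetric about the origin.
\end{abstract}

\maketitle

\section{Introduction}

The minimum $\ell_2$ norm (ridgeless) least squares estimator has become a
standard model for studying why interpolating noisy data need not ruin
prediction \citep[see, e.g.,][]{bartlett,hastie}. It is computed from training
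data
\[
y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\ldots,n,
\]
in which the dimension $p$ of the features $x_i$ exceeds $n$. Much of the theory
takes the errors $\varepsilon_i$ to be i.i.d., which rules out serial
correlation and clustering.

\citet{leelee} allowed the errors to have an arbitrary positive definite
covariance matrix $\Omega$. Suppose that the design matrix $X$ is independent of
the errors and is left-spherical, as it is when its rows are i.i.d.\ centered
normal vectors. Their main result (Theorem~3.2 there) says that the variance
component of the prediction risk satisfies
\begin{equation}\label{eq:trace}
\E_X[\Var_\Sigma(\hat\beta\mid X)]
=\frac1n\Tr(\Omega)\,\E_X[\Tr((X^\top X)^\dagger\Sigma)],
\end{equation}
where $\Sigma$ is the second moment matrix of a test point. We call
\eqref{eq:trace} the \emph{trace formula}.

Their proof starts from the singular value decompositions of
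$\Sigma^{1/2}X^\dagger$ and $\Omega^{1/2}$. It writes the variance as a bilinear
form in the two spectra, with the squared inner products of singular vectors as
coefficients. An averaging lemma then inserts a Haar-distributed orthogonal
matrix, and Haar invariance and double stochasticity identify the averaged
coefficients. None of these objects appears in \eqref{eq:trace}, which suggests
two questions:
\begin{itemize}
\item Can the trace formula be read directly from the least squares problem?
\item Which property of the estimator makes $\Tr(\Omega)$ the relevant summary
of the errors?
\end{itemize}

Several other papers treat general errors. \citet{chinot} gave high-probability
bounds for the ridgeless estimator with Gaussian features and arbitrary noise.
\citet{atanasov} and \citet{stojnic} derived high-dimensional limits of the risk
with correlated samples and noise. For $p$ small relative to $n$, \citet{zhang}
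showed that random regressors can keep the usual $t$ test asymptotically valid
under correlated errors. These results are bounds or limits. For the exact
finite-sample identity \eqref{eq:trace}, the original proof is the only one that
we know in the literature.

The contribution of this paper is a short proof of \eqref{eq:trace} in its full
generality. A least squares problem is unchanged when the design and the
response are rotated together, and rotating a left-spherical design does not
change its distribution. We may therefore move all of the noise into one
observation. Only the length $\|\varepsilon\|$ of the error vector survives this
move, and $\E\|\varepsilon\|^2=\Tr(\Omega)$. This answers both questions.

The device of conditioning on one vector and rotating it is classical. It shows,
for instance, that the null distribution of a sample correlation coefficient
requires only one of the two independent samples to be spherical
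\citep[Section~5.1]{muirhead}. In regression, \citet[Section~3.2]{davies} moved
a rotation from the response to the regressors to reinterpret $p$-values. The
proof of \citet{leelee} also uses $(OX)^\dagger=X^\dagger O^\top$ for orthogonal
$O$, and it rotates an eigenvector of $\Omega$ onto a coordinate axis inside the
Haar integral. Our observation is that these two steps, applied to the error
vector itself, make the rest of the argument unnecessary.

The method does need some symmetry of the design. In Section~\ref{sec:beyond} we
show that row permutations and sign changes suffice, and that centered i.i.d.\
rows do not. We do not study approximate versions of \eqref{eq:trace} for
asymmetric designs.

\section{The Framework with General Regression Errors}

Let $X\in\R^{n\times p}$ have rows $x_i^\top$, and let $y,\varepsilon\in\R^n$
collect the outcomes and the errors. The ridgeless estimator is
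$\hat\beta:=X^\dagger y$, where $X^\dagger$ is the Moore--Penrose inverse. That
is, for every $v\in\R^n$,
\begin{equation}\label{eq:pinv}
X^\dagger v\ \text{ is the shortest minimizer of }\ b\mapsto\|Xb-v\|.
\end{equation}
Equivalently, $X^\dagger=\lim_{\lambda\searrow0}(X^\top X+\lambda I)^{-1}X^\top$.
This limit shows that $X^\dagger$ is a measurable function of $X$, and it gives
the familiar identity $X^\dagger X^{\dagger\top}=(X^\top X)^\dagger$. The case of
interest is $p>n$, but Section~\ref{sec:var} allows any $n$, $p$ and rank. The
vector $\beta$ is fixed until Section~\ref{sec:bias}.

The assumption on the errors is that of \citet{leelee}.

\begin{assumption}\label{as:err}
In the model $y=X\beta+\varepsilon$, the vector $\varepsilon$ is independent of
$X$ and has mean zero and a finite, positive definite covariance matrix
$\Omega$.
\end{assumption}

For a symmetric positive semidefinite matrix $A\in\R^{p\times p}$, put
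$\|b\|_A^2:=b^\top Ab$ and
\[
\Bias_A(\hat\beta\mid X):=\|\E[\hat\beta\mid X]-\beta\|_A,\qquad
\Var_A(\hat\beta\mid X):=\Tr(\Cov(\hat\beta\mid X)A).
\]
Then
\begin{equation}\label{eq:risk}
\E\|\hat\beta-\beta\|_A^2
=\E_X[\Bias_A(\hat\beta\mid X)^2]+\E_X[\Var_A(\hat\beta\mid X)].
\end{equation}
Let $x_0$ be an independent test point with $\Sigma:=\E[x_0x_0^\top]$ finite and
positive definite. The choice $A=\Sigma$ in \eqref{eq:risk} gives the prediction
risk $R_P(\hat\beta)$, and $A=I$ gives the estimation risk $R_E(\hat\beta)$.

We write $\deq$ for equality in distribution and $e_1,\ldots,e_n$ for the
standard basis of $\R^n$. Expectations of nonnegative variables take values in
$[0,\infty]$, with $0\cdot\infty=0$.

\section{The Variance Components of the Two Risks}\label{sec:var}

\subsection{The variance in prediction risk}

The assumption on the design is also that of \citet{leelee}.

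\begin{assumption}\label{as:sph}
$X$ is \emph{left-spherical}: $OX\deq X$ for every fixed orthogonal
$n\times n$ matrix $O$.
\end{assumption}

The trace formula \eqref{eq:trace} is the case $A=\Sigma$ of the following
statement.

\begin{theorem}[Lee and Lee]\label{thm:main}
Under Assumptions~\ref{as:err} and~\ref{as:sph}, for every fixed symmetric
positive semidefinite $A$,
\[
\E_X[\Var_A(\hat\beta\mid X)]
=\frac1n\Tr(\Omega)\,\E_X[\Tr((X^\top X)^\dagger A)].
\]
\end{theorem}

\begin{proof}
Fix an index $i$ and a vector $v\in\R^n$, and take an orthogonal $O$ with
$Ov=\|v\|e_i$. Since $\|Xb-v\|=\|OXb-Ov\|$ for all $b$, \eqref{eq:pinv} and
$OX\deq X$ give
\begin{equation}\label{eq:rot}
X^\dagger v=(OX)^\dagger Ov\deq\|v\|\,X^\dagger e_i .
\end{equation}
Now $\hat\beta-\E[\hat\beta\mid X]=X^\dagger\varepsilon$, and $\varepsilon$ is
independent of $X$. Integrating first over $X$ with $\varepsilon=v$ held fixed,
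we obtain from \eqref{eq:rot}
\[
\E_X[\Var_A(\hat\beta\mid X)]
=\E\|X^\dagger\varepsilon\|_A^2
=\E\|\varepsilon\|^2\cdot\E_X\|X^\dagger e_i\|_A^2 .
\]
Average this over $i=1,\ldots,n$. The theorem follows because
$\E\|\varepsilon\|^2=\Tr(\Omega)$ and
$\sum_i\|X^\dagger e_i\|_A^2=\Tr(X^\dagger X^{\dagger\top}A)
=\Tr((X^\top X)^\dagger A)$.
\end{proof}

\begin{remark}
The integrands are nonnegative, so Tonelli's theorem justifies the iterated
integral even when both sides are infinite. This happens, for example, for a
standard normal design with $n=1$, $p=2$ and $A=I$. Also, $O$ need not be chosen
measurably in $v$, since it appears at neither end of \eqref{eq:rot}.
\end{remark}

\begin{remark}
Another standard invariance argument would show that
$\E_X[X^{\dagger\top}AX^\dagger]$ commutes with every orthogonal matrix, and
then use Schur's lemma to conclude that it is scalar. That route needs a
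separate argument when the matrix expectation does not exist, and it describes
only second moments. Identity \eqref{eq:rot} avoids both the lemma and the case
distinction, and it is an equality of distributions.
\end{remark}

In particular, the rotation describes the estimator itself.

\begin{corollary}\label{cor:law}
Let Assumption~\ref{as:sph} hold, and let $y=X\beta+\varepsilon$ for any random
vector $\varepsilon$ independent of $X$. Then
\[
\hat\beta\deq X^\dagger X\beta+\|\varepsilon\|\,X^\dagger e_1 .
\]
\end{corollary}

Thus, for any loss function, the risk of $\hat\beta$ averaged over the design
depends on the errors only through the distribution of $\|\varepsilon\|$. For a
quadratic loss and centered errors, only the second moment $\Tr(\Omega)$ of that
distribution matters. The appendix contains the proofs of this corollary and of
the other supplementary results, none of which is needed for
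Theorem~\ref{thm:main}.

\subsection{The variance in estimation risk}

Taking $A=I$ recovers Theorem~3.3 of \citet{leelee}.

\begin{corollary}[Lee and Lee]\label{cor:est}
Let $\Lambda$ be the diagonal matrix of the eigenvalues of $XX^\top/p$. Under
Assumptions~\ref{as:err} and~\ref{as:sph},
\[
\E_X[\Var_I(\hat\beta\mid X)]
=\frac1{np}\Tr(\Omega)\,\E_X[\Tr(\Lambda^\dagger)].
\]
\end{corollary}

\begin{proof}
The matrices $X^\top X$ and $XX^\top$ have the same nonzero eigenvalues, with
multiplicity. Hence $\Tr((X^\top X)^\dagger)=\Tr(\Lambda^\dagger)/p$.
\end{proof}

\subsection{Designs that are not left-spherical}\label{sec:beyond}

\citet{leelee} conjectured that their findings remain approximately true without
left-spherical symmetry. The proof of Theorem~\ref{thm:main} uses
\eqref{eq:rot} only through its consequence
\begin{equation}\label{eq:second}
\E_X\|X^\dagger v\|_A^2=\|v\|^2\,\E_X\|X^\dagger e_i\|_A^2
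\qquad\text{for all $v$ and $i$.}
\end{equation}
The usual device of averaging over signs gives \eqref{eq:second} under a weaker
condition, so the formula is exact for many more designs.

\begin{theorem}\label{thm:sign}
Theorem~\ref{thm:main} remains true if Assumption~\ref{as:sph} is replaced by
the condition that permuting the rows of $X$, or changing the sign of any row,
leaves the distribution of $X$ unchanged.
\end{theorem}

This covers all i.i.d.\ rows with $x_i\deq-x_i$, including Rademacher features,
features uniform on $[-1,1]^p$, and centered multivariate $t$ features. Symmetry
cannot be replaced by centering, as the next example shows.

\begin{example}[Centered but Asymmetric Features]
Let $n=2$ and $p=3$. Draw $x_1,x_2$ independently and uniformly from the
vertices of a regular tetrahedron inscribed in the unit sphere, so that
$\E[x_i]=0$ and $\Sigma=I/3$. The inner product $x_1^\top x_2$ equals $1$ with
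probability $1/4$ and $-1/3$ otherwise. Hence
\[
\E_X[(XX^\top)^\dagger]
=\frac14\cdot\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\frac34\cdot\frac18\begin{pmatrix}9&3\\3&9\end{pmatrix}
=\frac1{32}\begin{pmatrix}29&11\\11&29\end{pmatrix}.
\]
Since $\Var_\Sigma(\hat\beta\mid X)=\frac13\Tr((XX^\top)^\dagger\Omega)$, the
expected variance is $\frac{29}{96}\Tr(\Omega)+\frac{11}{48}\Omega_{12}$. It
depends on the covariance of the two errors.
\end{example}

\section{The Bias Components of the Two Risks}\label{sec:bias}

The bias does not involve the errors, and we record it only to complete the risk
formulas. Let $P:=I-X^\dagger X$ be the orthogonal projection onto the null
space of $X$. Then $\Bias_A(\hat\beta\mid X)^2=\beta^\top PAP\beta$. Following
\citet{leelee}, we now take $\beta$ to be random and average the risks over it.

\begin{corollary}\label{cor:risk}
Let Assumptions~\ref{as:err} and~\ref{as:sph} hold. Suppose that $X$ has rank
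$n$ almost surely and that $\beta$ is independent of $(X,\varepsilon)$.
\begin{enumerate}
\item[(i)] If $\E[\beta\beta^\top]=r^2I/p$, then
\[
R_E(\hat\beta)=r^2\Big(1-\frac np\Big)
+\frac{\Tr(\Omega)}n\,\E_X[\Tr((X^\top X)^\dagger)].
\]
\item[(ii)] If $\E[\beta\beta^\top]=r_\Sigma^2\Sigma^{-1}/p$, then, with
$Q:=\Sigma^{1/2}P\Sigma^{-1/2}$ and $\|\cdot\|_F$ the Frobenius norm,
\[
R_P(\hat\beta)=r_\Sigma^2\Big(1-\frac np\Big)
+\frac{r_\Sigma^2}{2p}\,\E_X\|Q-Q^\top\|_F^2
+\frac{\Tr(\Omega)}n\,\E_X[\Tr((X^\top X)^\dagger\Sigma)].
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Part (i) is Corollary~4.2 of \citet{leelee}. Their Corollary~4.1, in the version
dated May 2024, omits the middle term of (ii), because their equation~(4) has
$(Q^\top)^2$ in place of $Q^\top Q$. For $r_\Sigma>0$, this term vanishes exactly
when $P$ commutes with $\Sigma$ almost surely, as it does for isotropic
features. It is positive for $n=1$ and $x_1\sim N(0,\diag(1,2,3))$, since $x_1$
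is then almost surely not an eigenvector of $\Sigma$. Their variance theorems
are unaffected.
\end{remark}

\appendix

\section{Proofs of the supplementary results}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Fix $v$ and take an orthogonal $O$ with $Ov=\|v\|e_1$. As in \eqref{eq:rot},
\[
X^\dagger(X\beta+v)=(OX)^\dagger(OX\beta+\|v\|e_1)
\deq X^\dagger(X\beta+\|v\|e_1).
\]
So the two ends fall in any given Borel set with the same probability. By
independence, integrating this probability over the distribution of
$\varepsilon$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
It suffices to prove \eqref{eq:second}. If $O$ is a permutation matrix or a
diagonal matrix of signs, then $OX\deq X$, and so
$X^\dagger v=(OX)^\dagger Ov\deq X^\dagger Ov$ for every $v$. Permutations show
that $c:=\E_X\|X^\dagger e_i\|_A^2\in[0,\infty]$ does not depend on $i$. For
each realization of $X$, averaging over the $2^n$ diagonal sign matrices $D$
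cancels the cross terms:
\[
2^{-n}\sum_D\|X^\dagger Dv\|_A^2=\sum_{j=1}^n v_j^2\,\|X^\dagger e_j\|_A^2 .
\]
Taking expectations gives $\E_X\|X^\dagger v\|_A^2=c\|v\|^2$, which is
\eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Apply \eqref{eq:risk} and Theorem~\ref{thm:main} conditionally on $\beta$. For
given $X$, the squared bias averaged over $\beta$ is
$\Tr(PAP\,\E[\beta\beta^\top])$. In case (i) this equals
$r^2\Tr(P)/p=r^2(p-n)/p$. In case (ii) it equals $r_\Sigma^2\Tr(Q^\top Q)/p$.
Since $Q^2=Q$ and $\Tr(Q)=\Tr(P)=p-n$,
\[
\Tr(Q^\top Q)=\Tr(Q^2)+\tfrac12\|Q-Q^\top\|_F^2
=p-n+\tfrac12\|Q-Q^\top\|_F^2 .
\]
Taking the expectation over $X$ completes the proof.
\end{proof}

\end{document}
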